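# Fixed Signs of Entropy Expressions on a Finite Outcome Space: ∀ℝ-Completeness Already for the Co-information of Three Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the logarithmic decomposition of Down and Mediano, the sign of each atom is known before any probabilities are chosen. They left open which larger information quantities share this property, and expected an algebraic characterisation. We determine the exact complexity of this problem. For entropy expressions with rational coefficients on a given finite outcome space, we give a criterion for non-negativity which contains no logarithms. The problem is therefore decidable without Schanuel's conjecture, and lies in the class ∀ℝ. Our main theorem is that it is ∀ℝ-complete already for the co-information $I(X;Y;Z)$ of three variables on a given support. This holds even when any two of the variables determine the third and $Z$ takes each value at most twice. Recognising the systems which can never be synergy-dominated is thus exactly as hard as recognising the polynomial equations which have no real solution. By contrast, the three-variable systems whose co-information is never positive have a short classification. We also construct systems with $O(N^2)$ outcomes whose co-information can be negative, but is never below $-2^{-2^N}$.

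## I. Introduction

### A. Background

The regions of Yeung's $I$-diagram [1] can have either sign. The first such region is the co-information

$$I(X;Y;Z)=I(X;Y)-I(X;Y\mid Z).$$

A negative co-information is a standard indication that a system is dominated by synergy rather than redundancy [2], [3].

Down and Mediano [4] refined the $I$-measure to a signed measure $\mu$ with one atom $b_A$ for each set $A$ of at least two outcomes. They proved that $\mu(b_A)$ has the sign $(-1)^{|A|}$, whatever the probabilities. This raises the prospect of reading the signs of information quantities from the structure of a system alone.

They pursued this in [5], calling a system *fixed-parity* if its co-information has the same sign under every distribution on its outcomes. They gave one sufficient condition and one necessary condition in terms of ideals of atoms, and showed that XOR is the only gate $Z=f(X,Y)$ which is always synergy-dominated. The general characterisation was left open, with the expectation that algebraic reasoning about ideals would supply it.

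It is not immediate that the question is even decidable. Entropy involves logarithms, so Tarski's procedure [6] does not apply directly. The general result for the real exponential field assumes Schanuel's conjecture [7]. Abo Khamis, Kolaitis, Ngo and Suciu discuss this obstacle for conditional information inequalities [8].

### B. Relation to information inequalities and real algebraic complexity

When alphabets are unbounded, the validity of linear information inequalities has recently been shown to be undecidable [9]. Here the outcome space is part of the input, which is a different problem.

The closest result on supports is due to Kaced, Romashchenko and Vereshchagin [10]. They give a combinatorial condition on the support which suffices for $H(Z\mid X)+H(Z\mid Y)\le H(Z)$. When $Z$ is a function of $(X,Y)$, this inequality is $I(X;Y;Z)\ge0$. Our main theorem gives the complexity of the corresponding necessary and sufficient condition.

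Our upper bound is assembled from familiar ingredients. It uses one step of the Arimoto–Blahut iteration [11], [12], in the generality of [13], [14]. Rauh [15] observed, for maximisers of information divergence, that critical equations of this kind can be algebraic.

Our lower bound begins with the standard duality between entropy inequalities and multilinear inequalities [16], which leads to the spectral norm of a tensor. That norm is NP-hard to compute [17], and its threshold problem for general tensors is ∃ℝ-hard [18]. These results do not suffice here. A support gives a tensor with entries $0$ and $1$, and we must decide whether its norm exceeds $1$, the least value possible. There are no coefficients or thresholds to adjust. Encoding arithmetic by gadgets and using repeated squaring are standard in this area [19], [20]. The new step is to make a single negative term force all the gadgets into operation.

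### C. Main contributions

The class ∃ℝ consists of the problems reducible in polynomial time to the truth of existential sentences over the ordered field $\mathbb R$. The class ∀ℝ consists of their complements, and $\mathrm{coNP}\subseteq\forall\mathbb R\subseteq\mathrm{PSPACE}$ [20].

Section II gives an algebraic criterion for fixed sign and places the problem in ∀ℝ. Section III classifies the three-variable systems whose co-information is never positive, and converts the opposite sign into a question about quartic polynomials. Section IV contains the central construction. Section V proves that non-negativity of $I(X;Y;Z)$ on a given support is ∀ℝ-complete (Theorem 16) and draws some consequences.

Longer proofs are in the appendix. Logarithms are natural, and $0\ln0=0$.

## II. An algebraic criterion for fixed sign

Let $\Omega$ be a finite outcome space.

**Definition 1.** An **entropy form** on $\Omega$ is a function

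$$F(p)=\sum_k c_k\,\ell_k(p)\ln\ell_k(p),\qquad \ell_k(p)=\sum_{\omega\in\Omega}a_{k\omega}p_\omega ,$$

where the sum over $k$ is finite, $a_{k\omega}\ge0$, and $\sum_kc_k\ell_k=0$ identically. It is **rational** if all $c_k$ and $a_{k\omega}$ are rational. For a distribution $p$ and an outcome $\omega$ in its support, put

$$\kappa_\omega(p)=\prod_{k:\,a_{k\omega}>0}\ell_k(p)^{c_ka_{k\omega}} .$$

Then $F(p)=\sum_\omega p_\omega\ln\kappa_\omega(p)$. Sums and maxima involving $\kappa_\omega(p)$ always run over the support of $p$.

The condition $\sum_kc_k\ell_k=0$ expresses the homogeneity of entropy loss, on which [4] is built.

**Example 2.** Write $|p|=\sum_\omega p_\omega$. The entropy of a partition is the entropy form $|p|\ln|p|-\sum_Ap(A)\ln p(A)$. Hence every entropy expression of [4], and the measure of every set of atoms, is a rational entropy form. So is the mutual information across a channel with rational transition probabilities, as a function of the input distribution. For the co-information,

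$$\kappa_{xyz}(p)=\frac{p(x,y)\,p(y,z)\,p(x,z)}{p(x)\,p(y)\,p(z)\,p(x,y,z)} .$$

**Theorem 3.** *Let $F$ be an entropy form with minimum $m$ over the distributions on $\Omega$. Choose $\lambda>0$ with $\lambda\ge\sum_{k:\,c_k>0}c_ka_{k\omega}$ for all $\omega$, and put $G(p)=\sum_\omega p_\omega\kappa_\omega(p)^{-1/\lambda}$. Every distribution $p$ satisfies*

$$m\ \le\ -\lambda\ln G(p)\ \le\ F(p)\ \le\ \max_\omega\ln\kappa_\omega(p),\tag{1}$$

*with equality throughout if $p$ minimises $F$. The following are therefore equivalent:*

1. *$F(p)\ge0$ for every distribution $p$;*
2. *$G(p)\le1$ for every distribution $p$;*
3. *every distribution $p$ has an outcome $\omega$ in its support with $\kappa_\omega(p)\ge1$.*

The second condition says that every valid inequality is a single instance of Gibbs' inequality. It compares $p$ with the subprobability vector $p_\omega\kappa_\omega(p)^{-1/\lambda}$.

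**Corollary 4.** *Deciding whether a rational entropy form, with its coefficients listed in binary, is non-negative on all distributions lies in ∀ℝ.*

*Proof.* By Theorem 3, the form takes a negative value exactly when some distribution $p$ satisfies, for each $\omega$, either $p_\omega=0$ or $\kappa_\omega(p)<1$. Clearing denominators in the exponents turns $\kappa_\omega(p)<1$ into a comparison of two products of integer powers of the $\ell_k(p)$. The exponents have polynomially many bits. Repeated squaring with auxiliary variables therefore gives an existential sentence of polynomial length. ∎

## III. Systems of three variables

**Definition 5.** A **system** is a finite non-empty set $\Omega$ of triples, with coordinate variables $X,Y,Z$. It is **purely redundant** if $I(X;Y;Z)\ge0$ for every distribution on $\Omega$, and **purely synergistic** if $I(X;Y;Z)\le0$ for every such distribution. It has **fixed sign** if it has either property. It is **Latin** if any two of the variables determine the third.

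### A. Pure synergy

**Proposition 6.** *For a system $\Omega$, the following are equivalent:*

1. *$\Omega$ is purely synergistic;*
2. *any two outcomes agree in some coordinate;*
3. *some variable is constant, or $\Omega$ is the XOR gate up to relabelling, or all outcomes lie within Hamming distance one of a single triple.*

Pure synergy can thus be tested on pairs of outcomes. We turn to pure redundancy.

### B. Boards

**Definition 7.** A **board** is a finite array of cells. Its rows and columns are its **lines**. Each cell is **blank**, or **free**, or **paired** with exactly one other cell lying in a different row and a different column. At least one cell is not blank.

A board defines a Latin system whose outcomes are the non-blank cells. The variable $X$ is the row and $Y$ is the column. The variable $Z$ gives a separate symbol to each pair and to each free cell.

A **weighting** assigns numbers $f(x)\ge0$ to the rows and $g(y)\ge0$ to the columns. The **value** of a cell $c=(x,y)$ is $v(c)=f(x)g(y)$. We put

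$$\Phi(f,g)=\sum_{c\text{ blank}}v(c)^2-2\sum_{\{c,c'\}\text{ a pair}}v(c)v(c').$$

**Lemma 8.** *For the system of a board,*

$$\min_pI(X;Y;Z)=-\ln\Big(1-\min_{\|f\|_2=\|g\|_2=1}\Phi(f,g)\Big).$$

*In particular, the system is purely redundant exactly when $\Phi\ge0$ for all weightings.*

*Proof.* In a Latin system, $I(X;Y;Z)=H(X)+H(Y)+H(Z)-2H(X,Y,Z)$. By Gibbs' inequality, $H(X)$ is the minimum of $-\mathbb E\ln f(X)^2$ over non-negative unit vectors $f$, and likewise for $Y$ and $Z$. Hence

$$\min_pI=\min_{f,g,h}\ \min_p\ 2\sum_{\Omega}p_{xyz}\ln\frac{p_{xyz}}{f(x)g(y)h(z)}=-\ln\max_{f,g,h}\Big(\sum_\Omega f(x)g(y)h(z)\Big)^2 .$$

By Cauchy–Schwarz, the maximum over $h$ is $\sum_z\big(\sum_{Z(c)=z}v(c)\big)^2$. The squared values of all cells sum to $1$, so this equals $1-\Phi(f,g)$. ∎

### C. Two gadgets

We build boards by adding new lines, whose cells are free, and by placing gadgets on rectangles of free cells. The lines of a rectangle need not be adjacent.

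**Definition 9.** The **product gadget** $\mathsf P(x,x';y,y')$ and the **sum gadget** $\mathsf S(x,x',x'';y,y',y'')$ are the patterns

$$\begin{array}{c|cc} &y&y'\\\hline x&\cdot&a\\ x'&a&\cdot\end{array}\qquad\qquad\begin{array}{c|ccc} &y&y'&y''\\\hline x&\cdot&\cdot&a\\ x'&\cdot&\cdot&b\\ x''&b&a&\cdot\end{array}$$

where dots are blank cells and equal letters mark a pair. The **cost** of a gadget is its contribution to $\Phi$. Expanding the squares shows that the costs are

$$\mathsf P=\big(f(x)g(y)-f(x')g(y')\big)^2,$$

$$\mathsf S=\big(f(x)g(y)-f(x')g(y')\big)^2+\big(f(x'')g(y'')-f(x)g(y')-f(x')g(y)\big)^2 .$$

The **input** of the sum gadget is the cell $(x,y)$, and its **output** is $(x'',y'')$. A weighting is **exact** if every gadget has cost zero.

A sum gadget costs zero if $f(x')=f(x)$, $g(y')=g(y)$, and the output has twice the value of the input. A smaller output must be paid for.

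**Lemma 10.** *Suppose that a sum gadget has cost $\sigma$, input value $u$ and output value $w$. Then, for every $r\ge1$,*

$$w\ge2u-\sqrt{5\sigma},\tag{2}$$

$$\frac{u^2}{r}\le\sigma+\frac{w^2}{4r-3}.\tag{3}$$

Gadgets on disjoint rectangles can only give $\Phi\ge0$. We allow one overlap.

**Example 11.** The **seed** is the $5\times5$ board formed by two sum gadgets which have the same input cell $z_2$ and share no other lines. Call their outputs $z_1$ and $z_3$. The other eight cells are free. The blank cell $z_2$ occurs in both costs, but only once in $\Phi$. So on the seed, and on every board built from it,

$$\Phi=(\text{total cost of all gadgets})-v(z_2)^2 .\tag{4}$$

Give weight $\sqrt2$ to the lines through $z_1$ and $z_3$, and weight $1$ to the others. Then $\Phi=-1$ and $\|f\|_2^2\|g\|_2^2=49$. The minimum co-information of this system of sixteen outcomes is therefore at most $-\ln(50/49)$.

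## IV. Amplifying a single negative term

By (4), a weighting with $\Phi<0$ satisfies the equations of every gadget with error less than $v(z_2)$. By itself this says little, because any gadget can be satisfied by giving its lines weight zero. Nor can we multiply a cost by a large constant, since each cell is available only once.

We therefore arrange that $\Phi<0$ forces certain other cells to be vastly larger than $z_2$. At their scale the permitted errors are negligible.

**Definition 12.** A **ladder** $(x_1,\dots,x_5;y)$ consists of five distinct rows and a column such that the five cells $(x_i,y)$ are free. Under a weighting, it has **height** $\rho$ if

$$f(x_1)\ge\rho f(x_2),\qquad f(x_3)\ge\rho f(x_4),\qquad f(x_i)g(y)\ge5\rho\quad(1\le i\le5).$$

We also allow transposed ladders, with five columns and one row. An **extension** of a ladder adds new lines and places gadgets, using no previously existing cells other than those of the ladder.

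Ladders with disjoint sets of cells can be extended independently, even if they share lines.

The first lemma starts the process. We cannot predict which cells a weighting will make large, so we prepare a fixed list of alternatives.

**Lemma 13 (Starting).** *There is a board $B_0$, built from the seed, with a finite family of ladders having pairwise disjoint cells, such that:*

1. *$B_0$ has a positive exact weighting;*
2. *every weighting of $B_0$ with $\Phi=-1$ gives height $1$ to some ladder of the family.*

**Lemma 14 (Squaring).** *Every ladder has an extension by thirty lines, containing a new ladder, such that:*

1. *positive exact weightings extend to positive exact weightings;*
2. *if the old ladder has height $\rho\ge1$ and each new gadget costs less than $1$, then the new ladder has height $2\rho^2$.*

After $N$ applications, height $1$ becomes height $2^{2^N-1}$. We then use this height to produce many lines of almost equal weight.

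**Lemma 15 (Copying).** *For $M\ge1$, every ladder has an extension by $O(M)$ lines with the following properties. It contains $M$ **unit rows** and $M$ **unit columns**, which meet in $M^2$ free cells, and:*

1. *positive exact weightings extend to positive exact weightings which are constant on the unit rows and constant on the unit columns;*
2. *if the ladder has height $\rho\ge1000(M+5)$ and each new gadget costs less than $1$, then there are $\varphi,\gamma>0$ with $\varphi\gamma\ge\rho$ such that each unit row has weight $\varphi(1+O(M/\rho))$ and each unit column has weight $\gamma(1+O(M/\rho))$.*

All implied constants, here and below, are absolute.

## V. The complexity of fixed sign

### A. The main theorem

**Theorem 16.** *Given a system $\Omega$ as a list of triples, deciding whether $I(X;Y;Z)\ge0$ for every distribution on $\Omega$ is ∀ℝ-complete under polynomial-time many-one reductions. So is deciding whether $\Omega$ has fixed sign. Both statements remain true for Latin systems in which $Z$ takes each value at most twice.*

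We use two published results.

- **Abrahamsen, Adamaszek and Miltzow [21].** It is ∃ℝ-complete to decide whether a list of equations of the forms $s=1$, $s+s'=s''$ and $ss'=1$ has a solution with all variables in $[1/2,2]$.
- **Jeronimo, Perrucci and Tsigaridas [22, Theorem 1], applied to a cube.** Let $Q$ be an integer polynomial in $d\ge2$ variables, of degree at most $4$, with coefficients bounded in absolute value by $H\ge6d$. Its minimum on $[0,1]^d$ is either zero or at least $(2^{4-d/2}H4^d)^{-d8^d}$ in absolute value.

*Proof.* The co-information is a rational entropy form with $O(|\Omega|)$ terms. Both problems therefore lie in ∀ℝ, by Corollary 4 and Proposition 6. We prove hardness.

*Normal form.* Consider a list $\mathcal E$ of equations

$$t_i+t_j=t_k\qquad\text{or}\qquad t_it_j=t_kt_0$$

in non-negative variables, where $t_0=1$. We require every other variable to occur on the left of an equation $t_i+t_j=t_0$, so all solutions lie in the unit cube.

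Solvability of such lists is ∃ℝ-hard. Given an instance of [21], represent each variable $s$ by $t=s/2$. Introduce $h$ and $q$ by $h+h=t_0$ and $hh=qt_0$. The three types of equation become $t+t=t_0$, $t+t'=t''$ and $tt'=qt_0$. A slack variable imposes $t\ge q$. Finally, give each variable $t$ a complement $\bar t$ with $t+\bar t=t_0$.

Let $n$ bound the numbers of variables and equations. We may take $n$ larger than any fixed constant.

*The board.* Start from $B_0$. For each ladder of its family, apply Lemma 14 a total of $4n$ times, and then apply Lemma 15 with $M=9n+1$. To each resulting set of unit lines, attach a separate copy of $\mathcal E$ as follows.

Give each variable a **master row** and a **master column**. These are new lines, except that the master row of $t_0$ is a unit row reserved for this purpose. Give each occurrence of a variable in an equation a new row and a new column.

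To **link** a row $x$ with a column $y$, take a previously unused unit row $a$ and unit column $b$, and place $\mathsf P(x,a;b,y)$. Its cost is $(f(x)g(b)-f(a)g(y))^2$. For each variable, link

- its master row with its master column;
- each of its occurrence rows with its master column;
- its master row with each of its occurrence columns.

There are at most $9n$ links, and their rectangles are disjoint.

Within one equation, write $x_i,y_i$ for the lines of the occurrence of $t_i$, and similarly for the other occurrences. For $t_i+t_j=t_k$, place $\mathsf S(x_i,x_j,x_k;y_j,y_i,y_k)$, whose cost is

$$\big(f(x_i)g(y_j)-f(x_j)g(y_i)\big)^2+\big(f(x_k)g(y_k)-f(x_i)g(y_i)-f(x_j)g(y_j)\big)^2 .\tag{5}$$

For $t_it_j=t_kt_0$, place $\mathsf P(x_i,x_k;y_j,y_0)$, whose cost is

$$\big(f(x_i)g(y_j)-f(x_k)g(y_0)\big)^2.\tag{6}$$

These rectangles are free, since no link uses a cell lying on two occurrence lines. The resulting board $B$ has $O(n)$ lines and can be written down in polynomial time.

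*If $\mathcal E$ is solvable, then $\Phi$ takes a negative value.* Lemmas 13–15 give a positive exact weighting of everything up to the unit lines. In each copy of $\mathcal E$, let $\varphi$ and $\gamma$ be the weights of the unit rows and unit columns. Given a solution $(t_i)$, assign $\varphi\sqrt{t_i}$ to all rows of $t_i$ and $\gamma\sqrt{t_i}$ to all its columns. Every link costs zero, and (5) and (6) vanish. By (4), $\Phi=-v(z_2)^2<0$.

*If $\Phi$ takes a negative value, then $\mathcal E$ is solvable.* We have $\Phi_B=\Phi_{B_0}+C$, where $C\ge0$ is the total cost of the gadgets added to $B_0$. Take a weighting with $\Phi_B<0$, and rescale $f$ so that $\Phi_{B_0}=-1$. Every added gadget then costs less than $1$.

By Lemma 13, some ladder has height $1$. By Lemma 14, its last successor has height $\rho=2^{16^n-1}$. Work in the copy of $\mathcal E$ attached to it, and put $\varepsilon=n/\rho$. Divide $f$ and $g$ by the numbers $\varphi$ and $\gamma$ of Lemma 15. All unit lines now have weight $1+O(\varepsilon)$, and every gadget of this copy costs less than $\rho^{-2}$.

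Let $\xi_i$ be the weight of the master row of $t_i$, so that $\xi_0=1+O(\varepsilon)$. Every line of $t_i$ is at most two links from that row. Its weight is therefore $\xi_i+O(\varepsilon(1+\xi_i))$. Applying (5) to an equation $t_i+t_j=t_0$ gives $f(x_i)g(y_i)\le1+O(\varepsilon)$, and hence $\xi_i\le1+O(\varepsilon)$ for every $i$.

By (5) and (6), the numbers $t_0=1$ and $t_i=\min(\xi_i^2,1)$ now satisfy every equation to within $O(\varepsilon)$. Let $Q$ be the sum of the squared residuals of $\mathcal E$. Its minimum on the unit cube is at most

$$O(n\varepsilon^2)=O\big(n^3\,2^{-2\cdot16^n}\big).$$

The polynomial $Q$ has degree at most $4$ and integer coefficients of size $O(n)$. By [22], a non-zero minimum would be at least $2^{-O(n^28^n)}$. For large $n$ the minimum must be zero, so $\mathcal E$ is solvable.

By Lemma 8, the system of $B$ is purely redundant exactly when $\mathcal E$ has no solution. It is never purely synergistic, because the outcomes $(x,y'')$ and $(x'',y)$ of a sum gadget differ in all three variables. So it also has fixed sign exactly when $\mathcal E$ has no solution. ∎

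**Remark 17.** Repeating a variable does not change a co-information. Non-negativity of $I(X_1;\dots;X_r)$ on a given support is therefore ∀ℝ-complete for every fixed $r\ge3$.

### B. Faint synergy

The next consequence needs no assumption from complexity theory.

**Corollary 18.** *For every $N\ge1$ there is a Latin system with $O(N^2)$ outcomes such that*

$$-2^{-2^N}\le\min_pI(X;Y;Z)<0 .$$

*For every $k$ there is a system which is not purely redundant, although all its subsystems with at most $k$ outcomes are.*

*Proof.* Apply Lemma 14 a total of $N$ times to each ladder of $B_0$. The board has $O(N)$ lines and a positive exact weighting, so the minimum is negative.

Suppose that $f,g$ are unit vectors with $\Phi<0$, and put $E=-\Phi_{B_0}\ge-\Phi$. By Lemmas 13 and 14, some cell has value at least $2^{2^N}\sqrt E$. No cell has value above $1$, so $-\Phi\le2^{-2^{N+1}}$. Lemma 8 gives the first claim.

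Up to relabelling, there are finitely many systems with at most $k$ outcomes. Those which are not purely redundant thus have minimum co-information at most $-\delta_k$, for some $\delta_k>0$. Choose $N$ with $2^{-2^N}<\delta_k$. ∎

### C. The set $R_2$ and the comparison of channels

Let $\Delta X$ be the set of atoms $b_A$ such that $X$ is not constant on $A$. The set $C=\Delta X\cap\Delta Y\cap\Delta Z$ has measure $I(X;Y;Z)$ [4]. Down and Mediano separate the dyadic and triadic systems using $R_2(C)$, the set of atoms of $C$ which contain a two-outcome atom of $C$. They note that its measure can be negative.

**Corollary 19.** *Deciding whether $\mu(R_2(C))\ge0$ for all distributions on a given system is ∀ℝ-hard.*

*Proof.* We show that $R_2(C)=C$ on our boards. Let $A$ be a set of outcomes, any two of which agree somewhere. We must show that some variable is constant on $A$.

Suppose that $A$ contains a pair. A third member would be one of the other two corners of the rectangle spanned by that pair. In both gadgets those corners are blank. Hence $A$ is the pair, and $Z$ is constant on it.

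Otherwise, any two members of $A$ share a line. They then all lie on one line, so $X$ or $Y$ is constant. ∎

One channel is *more capable* than another if its mutual information is at least as large for every input distribution [23].

**Corollary 20.** *For finite channels with rational transition probabilities, deciding whether one is more capable than another is ∀ℝ-complete. This holds even when the second is the erasure channel with erasure probability $1/3$.*

*Proof.* Membership follows from Corollary 4. Given a Latin system, let the first channel take an outcome and report a uniformly chosen coordinate together with its index. Its mutual information is $\frac13(H(X)+H(Y)+H(Z))$. That of the erasure channel is $\frac23H(X,Y,Z)$. The difference is $\frac13I(X;Y;Z)$. ∎

## VI. Conclusion

### A. Main contributions

On a finite outcome space, fixed sign of a rational entropy form is an algebraic condition, and deciding it is ∀ℝ-complete. The full difficulty is present in the co-information of three variables, and there it belongs to one sign. Pure synergy is decided by pairs of outcomes, while pure redundancy encodes arbitrary real polynomial equations.

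### B. Limitations

The board $B_0$ has constant but enormous size, which we have not tried to reduce. The hardness concerns the exact sign, and says nothing about approximating the minimum to fixed accuracy. Theorem 3 does not cover additional independence constraints. For four or more variables, pure synergy is decidable by Corollary 4, but we have not determined its complexity.

### C. Implications

Theorem 3 supplies an algebraic characterisation of the kind sought in [5], and Theorem 16 limits how simple any characterisation can be. If every purely redundant system had a certificate checkable in time polynomial in $|\Omega|$, in terms of ideals or otherwise, then $\mathrm{NP}=\mathrm{coNP}=\exists\mathbb R$. If every other system had such a certificate of failure, then $\mathrm{NP}=\exists\mathbb R$. A characterisation by finitely many forbidden subsystems is ruled out unconditionally by Corollary 18.

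## Appendix: Proofs for results

### Proof of Theorem 3

Fix $p$, and define a distribution with the same support by $q_\omega=p_\omega\kappa_\omega(p)^{-1/\lambda}/G(p)$. Discard the indices $k$ with $\ell_k(p)=0$; these also have $\ell_k(q)=0$. Put $d(s,t)=s\ln(s/t)-s+t\ge0$. Since $\sum_kc_k\ell_k=0$,

$$F(q)-\sum_\omega q_\omega\ln\kappa_\omega(p)=\sum_kc_k\,d\big(\ell_k(q),\ell_k(p)\big).$$

The log-sum inequality gives $d(\ell_k(q),\ell_k(p))\le\sum_\omega a_{k\omega}d(q_\omega,p_\omega)$. Dropping the terms with $c_k<0$, we bound the right-hand side above by

$$\lambda D(q\|p)=-\sum_\omega q_\omega\ln\kappa_\omega(p)-\lambda\ln G(p).$$

Hence $m\le F(q)\le-\lambda\ln G(p)$. Direct substitution gives

$$F(p)=\lambda D(p\|q)-\lambda\ln G(p),$$

which proves the second inequality of (1). The third holds because $F(p)$ is an average of the numbers $\ln\kappa_\omega(p)$.

If $F(p)=m$, then $D(p\|q)=0$. Thus $\kappa_\omega(p)$ is constant on the support, and (1) consists of equalities. A minimiser exists by compactness, so each of the three conditions is equivalent to $m\ge0$. ∎

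### Proof of Proposition 6

*(1) implies (2).* The uniform distribution on two outcomes which differ everywhere has co-information $\ln2$.

*(2) implies (3).* Suppose that no variable is constant. If all pairs of outcomes agreed in two coordinates, all outcomes would agree in the same two. So some pair agrees in exactly one coordinate. After relabelling, $000$ and $011$ are outcomes.

Some outcome has $X\ne0$, and it agrees with each of these two. Exchanging $Y$ and $Z$ if necessary, we may call it $101$. The three outcomes are neighbours of $c=001$, one in each coordinate.

An outcome agreeing with $c$ in exactly one coordinate would differ everywhere from the neighbour in that coordinate. An outcome agreeing with $c$ nowhere must be $110$. If $110$ is absent, all outcomes lie within distance one of $c$. If it is present, every other outcome lies within distance one of $c$ and agrees somewhere with $110$. Then $\Omega=\{000,011,101,110\}$, the XOR gate.

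*(3) implies (1).* We use three facts from [4].

- The co-information is the total measure of the atoms on which no variable is constant.
- For non-negative arguments, $\mu(\alpha,\beta,\gamma)\le0$ and $|\mu(\alpha,\beta,\gamma,\delta)|\le|\mu(\alpha,\beta,\gamma)|$.
- If the outcomes are grouped into classes, the atoms meeting precisely the classes $A_1,\dots,A_j$, where $j\ge2$, have total measure $\mu(p(A_1),\dots,p(A_j))$. This is invariance under refinement.

If a variable is constant, the co-information is zero. For XOR, it is the measure of the four atoms of size three and the atom of size four, which is at most zero.

In the remaining case, group the outcomes other than the centre by the coordinate in which they differ from it. Let the three classes have probabilities $\alpha,\beta,\gamma$, and let the centre have probability $\delta$. The relevant atoms are those meeting all three classes. Their measure is $\mu(\alpha,\beta,\gamma)+\mu(\alpha,\beta,\gamma,\delta)\le0$. ∎

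### Proof of Lemma 10

Put $u'=f(x')g(y')$ and $t=f(x)g(y')+f(x')g(y)$, so that $t^2\ge4uu'$. Put $e_1=|u-u'|$ and $e_2=|w-t|$, so that $\sigma=e_1^2+e_2^2$.

We have $t\ge2\min(u,u')\ge2u-2e_1$. Hence $w\ge2u-2e_1-e_2\ge2u-\sqrt{5\sigma}$, which is (2).

Next,

$$t^2\ge4u^2-4ue_1\ge(4r-2)\Big(\frac{u^2}r-e_1^2\Big),$$

because the last two expressions differ by $\frac2r(u-re_1)^2+(2r-2)e_1^2\ge0$. By Cauchy–Schwarz,

$$t^2\le(w+e_2)^2\le(4r-2)\Big(\frac{w^2}{4r-3}+e_2^2\Big).$$

Comparing the two bounds gives (3). ∎

### Proof of Lemma 13

The **cross cells** of $(x,y)$ and $(x',y')$ are $(x,y')$ and $(x',y)$. The product of their values equals the product of the values of the original two cells.

*The board.* We grow a binary tree whose branches are sequences of cells. The only branch of length $3$ is $(z_1,z_2,z_3)$, from the seed. Let $D=22+10!$.

Given a branch $(z_1,\dots,z_k)$ with $3\le k<D$, consider the two cross cells of $z_k$ and $z_{k-2}$. For each, place a sum gadget with that cell as its input and with four new lines. Either output extends the branch as $z_{k+1}$. This defines $B_0$.

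We check that the gadgets do not overlap. Distinct cells of the tree share no lines. The gadget producing $z_{k+1}$ uses only lines of $z_{k-2}$, $z_k$ and $z_{k+1}$, together with two private lines. It therefore occupies cross cells of two cells on a branch only if their indices differ by at most $3$. When they differ by exactly $2$, it occupies only its own input. The seed gadgets occupy cross cells only for indices differing by $1$. Hence each input is free when it is needed, and cross cells remain free whenever the indices differ by at least $4$.

*The ladders.* Match the integers $23,\dots,D$ with the $10!$ orderings of the indices $10,\dots,19$. For each branch of length $k\ge23$, write $z_k=(x,y)$. List $z_{10},\dots,z_{19}$, in the ordering matched with $k$, as $(x_1,y_1),\dots,(x_{10},y_{10})$. Put the two ladders

$$(x_1,\dots,x_5;\,y)\qquad\text{and}\qquad(y_6,\dots,y_{10};\,x)$$

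into the family. Their cells are free, since $k-19\ge4$. Each such cell determines $z_k$ and which of the two ladders it belongs to. The ladders of the family therefore have disjoint cells.

*An exact weighting.* Give weight $1$ to the lines of $z_2$. For each sum gadget in turn, give its middle lines the weights of its input lines. Then choose positive weights for its output lines so that the output has twice the value of the input. This proves (1).

*A branch of large cells.* Take a weighting with $\Phi=-1$. Follow the branch which always uses a cross cell of largest value. For $k\ge3$, let $E_k$ be $v(z_2)^2$ minus the costs of the two seed gadgets and of the gadgets producing $z_4,\dots,z_k$. Put $E_1=E_2=E_3$. By (4),

$$E_3\ge E_4\ge\dots\ge E_D\ge1 .$$

Write $u=v(z_2)$. Then $u^2\ge E_3$, and (3) with $r=1$ gives $v(z_1)^2\ge E_3$ and $v(z_3)^2\ge E_3$.

Let the cheaper seed gadget have cost $\sigma$ and output value $w$. By (2) and Cauchy–Schwarz,

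$$4u^2\le\big(w+\sqrt{5\sigma}\big)^2\le4\big(\tfrac23w^2+2\sigma\big).$$

So $w^2\ge\frac32(u^2-2\sigma)\ge\frac32E_3$. It follows that $v(z_1)v(z_3)\ge1.2\,E_3$.

In general, suppose that $v(z_k)v(z_{k-2})\ge rE_k$ with $r\ge1$. The chosen cross cell then has squared value at least $rE_k$, and (3) gives

$$v(z_{k+1})^2\ge(4r-3)E_{k+1}.$$

By induction, $v(z_k)^2\ge r_kE_k$, where

$$r_1=r_2=r_3=1,\qquad r_4=1.8,\qquad r_{k+1}=4\sqrt{r_kr_{k-2}}-3\quad(k\ge4).$$

This sequence is non-decreasing, again by induction. The terms $r_5,\dots,r_{10}$ are at least $2.3,\ 3,\ 6.2,\ 12,\ 21$ and $42$. Hence $v(z_k)\ge5$ for all $k\ge10$.

*A ladder of height one.* Order $z_{10},\dots,z_{19}$ as follows. First list the five cells with the heaviest rows, by decreasing row weight. Then list the other five by decreasing column weight. Let $k$ be matched with this ordering, and write $z_k=(x,y)$.

If $f(x)\le f(x_5)$, then $f(x_i)g(y)\ge v(z_k)\ge5$ for $i\le5$, and the first ladder has height $1$. Otherwise $f(x)g(y_i)\ge f(x_i)g(y_i)\ge5$ for $i\ge6$, and the second ladder has height $1$. This proves (2). ∎

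### Proof of Lemma 14

Both gadgets are symmetric under transposition, so we may take the ladder to be $(x_1,\dots,x_5;y_0)$. Add columns $y_1,\dots,y_{10}$. For $0\le j\le9$, place a sum gadget with a new middle row and a new middle column, as follows.

- For even $j$, the input is $(x_1,y_j)$ and the output is $(x_2,y_{j+1})$.
- For odd $j$, the input is $(x_3,y_j)$ and the output is $(x_4,y_{j+1})$.

Consecutive gadgets share no row, and other pairs of gadgets share no column. None uses $x_5$. Hence $(y_{10},y_8,y_6,y_4,y_2;x_5)$ is a ladder.

For (1), give the middle lines of each gadget the weights of its input lines. Choose $g(y_{j+1})$ so that the output has twice the value of the input.

For (2), suppose that $g(y_j)\ge g(y_0)$. The input of gadget $j$ then has value $u\ge5$. By (2) of Lemma 10, its output has value at least $2u-\sqrt5\ge\frac32u$. Thus

$$g(y_{j+1})\ge\tfrac32\rho\,g(y_j),$$

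and by induction this holds for every $j$. Two steps multiply the weight by at least $\frac94\rho^2\ge2\rho^2$. So the new ladder has height $2\rho^2$. ∎

### Proof of Lemma 15

We first describe how to make $t$ copies of the column of a ladder $(x_1,\dots,x_5;y_0)$. Add columns $y_1,\dots,y_{4t}$. For $0\le j<4t$, place $\mathsf P(a_j,b_j;y_j,y_{j+1})$, where $(a_j,b_j)$ runs periodically through

$$(x_1,x_2),\quad(x_3,x_4),\quad(x_2,x_1),\quad(x_4,x_3).$$

As before, the rectangles are disjoint and avoid $x_5$. The **copies** are $y_4,y_8,\dots,y_{4t}$.

Put $\alpha=f(x_1)/f(x_2)$ and $\beta=f(x_3)/f(x_4)$. All costs vanish when $g(y_j)/g(y_0)$ runs periodically through $1,\alpha,\alpha\beta,\beta$. Call these the ideal weights. Under them, each copy has weight $g(y_0)$.

Now suppose that $\alpha,\beta\ge\frac12$, that all five cells of the ladder have value at least $\rho\ge1000t$, and that each gadget costs less than $1$. Then

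$$g(y_{j+1})=g(y_j)\frac{f(a_j)}{f(b_j)}(1+\theta_j),\qquad|\theta_j|\le\frac1{f(a_j)g(y_j)} .$$

Each ideal weight is at least $g(y_0)/4$. As long as $g(y_j)$ is at least half its ideal weight, we therefore have $|\theta_j|\le8/\rho$. Since $4t\cdot8/\rho\le0.032$, this condition persists by induction. So every copy has weight $g(y_0)(1+\theta)$ with

$$|\theta|\le64t/\rho\le0.064 .$$

Apply this construction to the given ladder with $t=M+5$. The last $M$ copies are the unit columns. The first five copies, together with the row $x_5$, form a transposed ladder. Apply the transposed construction to it with $t=M$. The resulting copies of $x_5$ are the unit rows. The second construction avoids the unit columns, so the $M^2$ required cells are free.

The ideal weights prove (1). Under the hypotheses of (2), the estimate above applies to the given ladder. It shows that the second ladder has ratios at least $0.936/1.064>\frac12$ and cells of value at least $0.936\cdot5\rho>\rho$. The estimate therefore applies to the second ladder as well. Taking $\varphi=f(x_5)$ and $\gamma=g(y_0)$ proves (2). ∎
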